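\documentclass[11pt]{article}

\usepackage{amssymb, amsfonts, amsthm, mathtools}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\newcommand{\CS}{\mathrm{CS}}
\newcommand{\PS}{\mathrm{CS}^{\mathrm{PS}}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\ii}{\mathrm{i}}

\title{Honest confidence sets for unit-specific coefficients\\ that adapt optimally to latent group structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pooling units into latent groups can greatly shorten the confidence set for a unit's coefficient, but coverage then depends on the groups being exactly right. This paper determines how much of the gain remains when coverage may not rely on the groups. We construct a set that has finite-sample average coverage under arbitrary bounded heterogeneity and unit-wise coverage for every member of a sufficiently large group. It allows martingale difference errors with a known variance bound, and it uses neither the number of groups nor a classification. If there are $G$ groups, its expected length is, up to constants, an explicit function of the distances between them. At no configuration can an honest procedure improve this order, even if the errors are known to be Gaussian. In units of the unit-by-unit standard error $s$, the optimal length is of order $N^{-1/4}$ for separated groups and $N^{-1/(4G)}$ in the worst case. With many equally spaced groups there is a sharp threshold at spacing $2\pi s/\sqrt{\log N}$. Above it, pooling gains a power of $N$ whose exponent we find. Below it, the unit-by-unit interval is asymptotically optimal, including its constant.

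\medskip

\textbf{Keywords}: Panel data, latent group structure, honest confidence set, adaptation, unit-specific coefficients

\textbf{JEL classifications}: C14, C23, C38
\end{abstract}

\section{Introduction}

Latent group models sharpen inference on an individual unit by pooling it with units that share its coefficient. Nishi and Okui (2026) turn this idea into confidence sets. They take the union of the group-level intervals over the groups to which the unit may belong. The resulting set can be disconnected, and its Lebesgue measure is $O_p((NT)^{-1/2})$, against $T^{-1/2}$ for a time-series regression. Their guarantee takes the groups literally: the number of groups is given, coefficients are exactly equal within groups, and the group-level estimators are assumed to be asymptotically normal around the truth.

In most applications, groups are an approximation. The distinction matters here. We show in Section \ref{sec:setting} that within-group dispersion too small for any test to detect drives the coverage of every set of length $O_p((NT)^{-1/2})$ to zero. It is therefore natural to ask how much pooling can achieve when the groups may determine the length of a confidence set but not its validity. This paper answers that question for a scalar coefficient.

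The proposed set is a sublevel set of a nonnegative polynomial. Products of estimates from different time blocks give unbiased estimates of the cross-sectional mean of any polynomial in the coefficients, up to degree equal to the number of blocks. If a nonnegative polynomial has a small mean, few coefficients can lie where it is large. A convex program chooses the polynomial that removes the most from the unit-by-unit intervals. The set is \emph{honest}, meaning that it has the nominal average coverage whatever the heterogeneity. It also has unit-wise coverage for each unit whose coefficient is shared by a prespecified fraction of the sample, whatever the other units look like (Theorem \ref{thm:coverage}).

Our first main result finds the shortest honest length at every configuration of $G$ groups (Theorems \ref{thm:upper} and \ref{thm:lower}). It is of order $s\rho$, where $s$ is the unit-by-unit standard error and $\rho$ is an explicit function of $N$ and the distances between the groups. The constants do not depend on $N$, $T$, or these distances. For separated groups $\rho\asymp N^{-1/4}$, so exactly half of the exponent obtained by Nishi and Okui (2026) survives. A polynomial gain remains with no separation at all and with fixed $T$, where memberships cannot be estimated consistently. The upper bound needs only two moments of the errors, while the lower bound holds even if they are known to be Gaussian.

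Our second main result lets the number of groups grow (Theorem \ref{thm:many}). When neighboring groups are $cs/\sqrt{\log N}$ apart, the optimal length is
\begin{align*}
s\,N^{-\frac14\left(1-4\pi^2/c^2\right)+o(1)} \quad\text{if } c\ge 2\pi,
\qquad\qquad
(2z_{1-\alpha/2}+o(1))\,s \quad\text{if } c<2\pi,
\end{align*}
where $z_{1-\alpha/2}$ is the normal quantile. Classifying all units correctly requires gaps of order $s\sqrt{\log N}$. Pooling thus remains useful at gaps smaller by a factor of $\log N$, and then stops being useful altogether. The same confidence set attains the exponent.

\paragraph{Literature review}
Estimators for latent group models are developed by Bonhomme and Manresa (2015) and Su, Shi, and Phillips (2016). Bonhomme, Lamadon, and Manresa (2022) treat groups as an approximation. Dzemski and Okui (2024) give confidence sets for memberships. Akg\"un and Okui (2025) give tests that do not need separation, for parameters of the estimated groups. To our knowledge, the optimal length of unit-level sets that remain valid without the groups has not been determined.

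Average coverage is the criterion of Armstrong, Koles\'ar, and Plagborg-M{\o}ller (2022), whose intervals are centered at linear shrinkage estimators. Xie (2026) and Kim and Sen (2026) study nonparametric empirical Bayes sets for Gaussian observations. They assume that the effects have a smooth density, which excludes groups. Optimizing over a confidence region for the mixing distribution follows Ignatiadis and Wager (2022). Polynomial sublevel sets are used to recover supports by Pauwels, Putinar, and Lasserre (2021), among others.

The exponent $1/4$ is familiar from honest confidence balls (Li, 1989) and overfitted mixtures (Chen, 1995). Zhang and Volgushev (2026) obtain it for the nonparametric maximum likelihood estimator at a finitely supported distribution, with constants that depend on the separation. Heinrich and Kahn (2018), Wu and Yang (2020), and Nguyen, Le, Rinaldo, and Ho (2026) study estimation when components are close. We borrow from this literature the use of squared polynomials that vanish at the atoms (Lindsay, 1989) and of Hermite interpolation (Wu and Yang, 2020). The worst-case exponent $1/(4G)$ corresponds to a moment comparison inequality of Wu and Yang. What is new here is the formula at every configuration, the matching lower bound for confidence sets, and their attainment without a likelihood.

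The order $1/\sqrt{\log N}$ is known to be critical for learning many Gaussian components; see Moitra and Valiant (2010), Moitra (2015), and Qiao et al.\ (2022). Vinayak, Kong, Valiant, and Kakade (2019) find the same scale in binomial mixtures, using Chebyshev expansions. Our proof of the sharp threshold uses the Vandermonde bound in Moitra (2015), the subspace idea of Schmidt (1986), and a refinement of the lattice construction of Moitra and Valiant (2010).

\paragraph{Roadmap}
Section \ref{sec:setting} presents the model and the coverage criterion. Section \ref{sec:method} defines the confidence set, and Section \ref{sec:theory} states the results. Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Settings and preliminaries}\label{sec:setting}

The model is
\begin{align*}
y_{it}=x_{it}'\beta_i+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\end{align*}
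and the regressors are treated as fixed. The parameters of interest are $b_i=R\beta_i$ for a given row vector $R$. The rest of $\beta_i$, which may include a fixed effect, is unrestricted. We write $F_N$ for the empirical distribution of $b_1,\dots,b_N$, and $F(q)=\int q\,dF$ for any measure $F$.

Divide the periods of each unit into $J$ consecutive blocks with nonsingular Gram matrices. The blocks may differ across units. Let $Y_{ij}$ be the least squares estimate of $b_i$ from block $j$, and let $\bar Y_i=J^{-1}\sum_jY_{ij}$. We are given a bound $\sigma^2$ on the variance of $Y_{ij}$ and a bound $B$ on $|b_i|$. Put
\begin{align*}
s\coloneqq\sigma/\sqrt J .
\end{align*}
With blocks of bounded length and fixed $\sigma$, $s$ is of order $T^{-1/2}$.

Lower bounds are stated for the \emph{Gaussian model}, in which the $Y_{ij}$ are independent $N(b_i,\sigma^2)$ and $\sigma$ is known. This is the regression with $x_{it}=1$, normal errors, and $J=T$.\footnote{The Gaussian lower bounds use only that $\bar Y_i\sim N(b_i,s^2)$ is sufficient for $b_i$. They therefore apply to any regression with i.i.d.\ normal errors and a common Gram matrix $Q$, with $s$ equal to the unit-by-unit standard error. It suffices to consider the submodel $\beta_i=b_iQ^{-1}R'/(RQ^{-1}R')$.} Throughout, $|\cdot|$ applied to a set is Lebesgue measure, and confidence sets are jointly measurable in the data and the parameter.

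\subsection{The source of undercoverage}

The following observation motivates the paper. Its proof is a standard mixture argument, as in Li (1989).

\begin{prop}\label{prop:fragile}
In the Gaussian model, fix a vector $b^0$ and $r\in(0,1]$. Let $b_i=b_i^0+rsu_i$, where the $u_i$ are independent and uniform on $[-1,1]$. The law of the data is within $\sqrt N r^2$ of $P_{b^0}$ in total variation. Moreover, for every confidence set $\CS_i$ and every $\ell>0$,
\begin{align*}
P(b_i\in\CS_i)\le P_{b^0}(|\CS_i|>\ell s)+\frac{\ell}{2r}+\sqrt N r^2+r .
\end{align*}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:fragile}]
See Appendix \ref{app:proof}.
\end{proof}

Suppose that $b^0$ is exactly grouped and that $|\CS_i|=O_p(s/\sqrt N)$ under $b^0$, as for the minimum-type set of Nishi and Okui (2026). Take $r=N^{-1/3}$ and $\ell=N^{-2/5}$. The perturbation is then asymptotically undetectable, and the coverage tends to zero.

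\subsection{Coverage without a group structure}

If every unit must be covered for every $b$, the other units carry no information about $b_i$, and the expected length is at least of order $s$ (Pratt, 1961). We therefore call $\CS=(\CS_1,\dots,\CS_N)$ \emph{honest} at level $1-\alpha$ if
\begin{align}
\frac1N\sum_{i=1}^NP_b(b_i\in\CS_i)\ge1-\alpha\qquad\text{for all } b\in[-B,B]^N. \label{eq:honest}
\end{align}
Its length is $\Len(\CS)\coloneqq N^{-1}\sum_i|\CS_i|$. Let $E_F$ denote expectation when the $b_i$ are drawn independently from $F$. The benchmark at $F$ is
\begin{align*}
\mathcal L_\alpha(F)\coloneqq\inf\left\{E_F[\Len(\CS)]:\CS\text{ satisfies \eqref{eq:honest} in the Gaussian model}\right\}.
\end{align*}
The competing procedures may be tailored to $F$, and hence to the true number, coefficients, and shares of the groups. They need be valid only for Gaussian errors. Drawing the $b_i$ at random prevents them from being tailored to the memberships as well.

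\subsection{Unbiased estimation of polynomials}

For a polynomial $q(b)=\sum_{m=0}^Jc_mb^m$, define the symmetric estimator (Halmos, 1946)
\begin{align*}
\widehat F(q)\coloneqq\frac1N\sum_{i=1}^N\sum_{m=0}^Jc_m\binom Jm^{-1}\sum_{j_1<\dots<j_m}Y_{ij_1}\cdots Y_{ij_m}.
\end{align*}
It is unbiased for $F_N(q)$. To describe its error, let $K_0\coloneqq J^{3/4}$ and $D\coloneqq B+\sigma J^{1/4}=B+sK_0$. Let $t_k(b)=\cos(k\arccos(b/D))$ be the Chebyshev polynomials on $[-D,D]$. For $k=1,\dots,J$, put
\begin{align*}
V_k\coloneqq\sum_{m=1}^k\left(\frac{k\sigma}{D-B}\right)^{2m}\frac{(J-m)!}{m!\,J!},\qquad
\lambda_k\coloneqq\frac{K_0}{(K_0+k)^2}.
\end{align*}
Lemma \ref{lem:variance} in the appendix shows that $V_k/N$ bounds the variance of $\widehat F(t_k)$. The weights satisfy $\sum_k\lambda_k\le1$. For $q=\sum_{k=0}^Ja_kt_k$, define the seminorm
\begin{align*}
\|q\|_*^2\coloneqq\sum_{k=1}^Ja_k^2V_k/\lambda_k .
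\end{align*}

\section{Inference method for unit-specific coefficients}\label{sec:method}

Write $\alpha=\alpha_1+\alpha_2+\alpha_3$ with positive terms. The procedure has three steps.

\begin{enumerate}
\item Form the unit-by-unit intervals $I_i\coloneqq[\bar Y_i-zs,\bar Y_i+zs]\cap[-B,B]$, where $z$ is chosen to give coverage $1-\alpha_1$.
\item Over polynomials $h$ of degree at most $J$ that are nonnegative on $[-B,B]$, solve
\begin{align}
\min_h\ \frac1N\sum_{i=1}^N\int_{I_i}(2-h(b))_+\,db
\qquad\text{subject to}\qquad
\widehat F(h)+\frac{\|h\|_*}{\sqrt{\alpha_2N}}\le\alpha_3. \label{eq:program}
\end{align}
Let $\hat h$ be a feasible polynomial whose objective is within $s/N$ of the infimum.\footnote{The constant $\alpha_3/2$ is strictly feasible, so $\hat h$ can be chosen measurably among the polynomials with rational coefficients.}
\item Report the \emph{polynomial sublevel} sets
\begin{align*}
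\PS_i\coloneqq I_i\cap\widehat S,\qquad\text{where }\widehat S\coloneqq\{b\in[-B,B]:\hat h(b)\le1\}.
\end{align*}
\end{enumerate}

Problem \eqref{eq:program} is convex and has $J+1$ variables. The left-hand side of the constraint is an upper confidence bound for $F_N(h)$ that holds simultaneously over $h$. Hence $\hat h$ can be chosen from the same data. The objective is a convex upper bound on the length of the reported sets. Each $\PS_i$ is a finite union of intervals contained in $I_i$.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Assumptions}

\begin{asm}\label{asm:data}
(a) The vectors $(Y_{i1},\dots,Y_{iJ})$ are independent across $i$. (b) For all $i$ and $j$,
\begin{align*}
E[Y_{ij}-b_i\mid Y_{i1},\dots,Y_{i,j-1}]=0,\qquad E[(Y_{ij}-b_i)^2\mid Y_{i1},\dots,Y_{i,j-1}]\le\sigma^2 .
\end{align*}
(c) $|b_i|\le B$ for all $i$.
\end{asm}

The first condition in (b) holds if the $\varepsilon_{it}$ are martingale differences given the regressors. It also holds for mean-zero $m$-dependent errors if $m$ periods are dropped between blocks. The error distributions may be asymmetric and heavy-tailed, and they may vary with $i$, $t$, and $b_i$.

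\begin{asm}\label{asm:interval}
$P(b_i\notin I_i)\le\alpha_1$ for all $i$.
\end{asm}

Under Assumption \ref{asm:data}, $z=\alpha_1^{-1/2}$ always works. With normal errors one can use $z=z_{1-\alpha_1/2}$.

\subsection{Coverage}

\begin{thm}\label{thm:coverage}
Suppose Assumptions \ref{asm:data} and \ref{asm:interval} hold. The following statements are true for all $N$ and $J$.

(i) With probability at least $1-\alpha_2$, fewer than $\alpha_3N$ of the $b_i$ lie outside $\widehat S$.

(ii) $N^{-1}\sum_iP(b_i\in\PS_i)\ge1-\alpha$.

(iii) If at least $\alpha_3N$ units have coefficient equal to $b_i$, then $P(b_i\in\PS_i)\ge1-\alpha_1-\alpha_2$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:coverage}]
See Appendix \ref{app:proof}.
\end{proof}

In a correctly specified group model with shares of at least $\alpha_3$, part (iii) gives unit-wise coverage for every unit. It does so in finite samples and without any separation.

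\begin{rem}
With $D$ held fixed, $V_k$ is increasing in $\sigma$. One may therefore compute $V_k$ and $I_i$ from a data-based bound $\hat\sigma$. Each coverage probability then falls by at most $P(\hat\sigma<\sigma)$.
\end{rem}

\subsection{Length analysis}

Let $\theta=(\theta_1,\dots,\theta_G)$ be distinct points of $[-B,B]$, and let $\mathbb G=\{1,\dots,G\}$. Distances are measured by the metric $d(b,b')\coloneqq\min\{1,|b-b'|/s\}$. For $A\subseteq\mathbb G$, put
\begin{align*}
P_A(b)\coloneqq\prod_{a\in A}d(b,\theta_a),\qquad m_A\coloneqq\max_{l\in\mathbb G}P_A(\theta_l),
\end{align*}
with $P_\emptyset=1$. For $\eta>0$, define
\begin{align}
\rho_g(\theta,\eta)\coloneqq\min_{A\subseteq\mathbb G\setminus\{g\}}\frac{m_{A\cup\{g\}}+\eta}{P_A(\theta_g)},\qquad
\rho(\theta,\eta)\coloneqq\min\Big\{1,\max_{g\in\mathbb G}\rho_g(\theta,\eta)\Big\}. \label{eq:rho}
\end{align}
The formula describes a trade-off. Suppose that all groups are represented by those in $A\cup\{g\}$. The numerator is the resulting approximation error plus the sampling error $\eta$. The denominator is the slope with which $P_{A\cup\{g\}}$ rises away from $\theta_g$. Representing more nearby groups lowers the approximation error but flattens the slope.

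\begin{thm}\label{thm:upper}
Suppose Assumption \ref{asm:data} holds. Take any $G\le J/2$ and any $\theta$, and let $\tau^2\coloneqq N^{-1}\sum_i\min_gd(b_i,\theta_g)^2$. Then
\begin{align*}
E[\Len(\PS)]\le C\,s\,\rho(\theta,N^{-1/4}+\tau),
\end{align*}
where $C$ depends only on $G$, $B/\sigma$, $z$, $\alpha_2$, and $\alpha_3$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $F=\sum_{g\in\mathbb G}w_g\delta_{\theta_g}$ be a probability distribution with $|\theta_g|\le B-2s$ and $w_g\ge\underline w>\alpha$ for all $g$. For all $N$ and $J$,
\begin{align*}
\mathcal L_\alpha(F)\ge C^{-1}s\,\rho(\theta,N^{-1/4}),
\end{align*}
where $C$ depends only on $G$, $\underline w$, and $\alpha$.
\end{thm}

\begin{proof}[Proofs of Theorems \ref{thm:upper} and \ref{thm:lower}]
See Appendix \ref{app:proof}.
\end{proof}

Under $F$ we have $\tau=0$. If $J\ge2G$, the two theorems therefore give
\begin{align*}
E_F[\Len(\PS)]\asymp\mathcal L_\alpha(F)\asymp s\,\rho(\theta,N^{-1/4})
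\end{align*}
in the Gaussian model, uniformly in $\theta$, $N$, and $J$. The condition $\underline w>\alpha$ prevents an honest procedure from abandoning an entire group. The next result evaluates the formula in three cases.

\begin{cor}\label{cor:cases}
Write $\rho=\rho(\theta,N^{-1/4})$, and let $\Delta\in(0,1]$.

(i) If all gaps are at least $\Delta s$, then $N^{-1/4}\le\rho\le\Delta^{1-G}N^{-1/4}$.

(ii) If $G=2$ and the gap is $\Delta s$, then
\begin{align*}
\rho\asymp\begin{cases}
N^{-1/4}&\text{if }\Delta\le N^{-1/4},\\
\Delta&\text{if }N^{-1/4}\le\Delta\le N^{-1/8},\\
N^{-1/4}/\Delta&\text{if }\Delta\ge N^{-1/8}.
\end{cases}
\end{align*}

(iii) For every $\theta$, $\rho\le2^GN^{-1/(4G)}$. This order is attained by equally spaced groups with gap $sN^{-1/(4G)}/G$.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:cases}]
See Appendix \ref{app:proof}.
\end{proof}

The optimal length is thus not monotone in the separation. Theorem \ref{thm:upper} also covers approximate groups. For fixed $\Delta$ in (i), it gives length $O(s(N^{-1/4}+\tau))$. Under the perturbation that follows Proposition \ref{prop:fragile}, $\PS$ remains honest and still has length $O(sN^{-1/4})$.

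\begin{rem}
A very noisy unit, or one for which no time-series regression can be run, may be left out of the $N$ units used in \eqref{eq:program}. By Theorem \ref{thm:coverage}(i), $\widehat S$ covers its coefficient with probability at least $1-\alpha_2$ if $\alpha_3N$ of those units share it. If the objective in \eqref{eq:program} integrates over $[-B,B]$ in place of $I_i$, the proof of Theorem \ref{thm:upper} gives $|\widehat S|=O_p(s\rho)$ whenever $\rho\to0$.
\end{rem}

The condition $J\ge2G$ cannot be weakened under Assumption \ref{asm:data}. The same count appears in the identification results of Vandermeulen and Scott (2019).

\begin{prop}\label{prop:periods}
Let the $Y_{ij}$ be independent Bernoulli variables with means $b_i$, and let $J\le2G-1$. Suppose $F$ consists of $G$ atoms in $(0,1)$, one of which has mass above $\alpha$. For procedures with average coverage $1-\alpha$ on $[0,1]^N$, $E_F[\Len(\CS)]$ is bounded below by a positive constant that does not depend on $N$.
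\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:periods}]
See Appendix \ref{app:proof}.
\end{proof}

\subsection{Asymptotics with many groups}

We now ask how dense the groups can be before pooling ceases to help. Define
\begin{align*}
\gamma(c)\coloneqq\frac14\left(1-\frac{4\pi^2}{c^2}\right)_+ .
\end{align*}

\begin{thm}\label{thm:many}
Fix $c>0$, $\sigma$, $B$, $z$, and the levels. Let $N\to\infty$ with $J/(\log N)^2\to\infty$ and $\log G=o(\log N)$, and put $\Delta=c/\sqrt{\log N}$.

(i) Suppose Assumption \ref{asm:data} holds and the $b_i$ take at most $G$ values, any two of which are at least $\Delta s$ apart. Uniformly over such data generating processes,
\begin{align*}
E[\Len(\PS)]\le s\,N^{-\gamma(c)+o(1)}.
\end{align*}

(ii) Let $F$ be uniform on $G$ points of $[-B,B]$ that are equally spaced with gap $\Delta s$, and let $G/\log N\to\infty$. Then
\begin{align*}
\mathcal L_\alpha(F)=s\,N^{-\gamma(c)+o(1)}.
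\end{align*}
If $c<2\pi$, then moreover $\mathcal L_\alpha(F)/s\to2z_{1-\alpha/2}$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:many}]
See Appendix \ref{app:proof}.
\end{proof}

Knowing that the errors are Gaussian improves neither the threshold nor the exponent. The proof of (i) also allows $\alpha_3=N^{-o(1)}$. With groups of comparable sizes, $\alpha_3$ can then be set below the smallest share, so that Theorem \ref{thm:coverage}(iii) applies to every unit.

\section{Conclusion}\label{sec:conclusion}

A latent group structure need not be assumed in order to be used. One confidence set is honest under arbitrary bounded heterogeneity, has the optimal order of length at every configuration of finitely many sizable groups, and attains the sharp threshold when groups are numerous. With separated groups, honesty reduces the gain over unit-by-unit inference from $N^{1/2}$ to $N^{1/4}$.

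Several questions remain. The critical value comes from Markov's inequality, so the constants are conservative, and we have not studied numerical performance. The procedure uses only the estimates of $R\beta_i$ and a common variance bound. It does not exploit other coefficients that separate groups with similar values of $R\beta_i$, nor units that are much more precise than the rest. Models with time effects or lagged dependent variables would need a different construction of the block estimates.

\appendix

\section*{Appendix}

\section{Proofs of the theoretical results}\label{app:proof}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The constant $C$ may change from line to line. Let $\iota$ be an index that is uniform on $\{1,\dots,N\}$ and independent of everything else, so that $E[\Len(\CS)]=E|\CS_\iota|$. By Pinsker's inequality, the total variation distance between $N$-fold products is at most $\sqrt{N\chi^2/2}$, where $\chi^2$ is the chi-square divergence between the factors.

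We use three published results.

\begin{itemize}
\item[(F1)] (V.~Markov's coefficient bound; see Rivlin, 1990, Chapter 2.) If a polynomial $f$ has degree at most $k$ and $|f|\le1$ on $[-1,1]$, then $|f^{(m)}(0)|\le k^m$ for all $m\ge1$.
\item[(F2)] (Markov--Luk\'acs; see Krein and Nudelman, 1977, Chapter III.) A polynomial of degree at most $2G$ that is nonnegative on $[-2,2]$ equals $f_1(y)^2+(4-y^2)f_2(y)^2$ for real polynomials $f_1,f_2$ of degree at most $G$.
\item[(F3)] (Montgomery and Vaughan, 1974; Moitra, 2015.) If points $x_l$ of $\mathbb R/2\pi\mathbb Z$ are pairwise at least $\zeta$ apart, the Gram matrix of the vectors $(e^{\ii kx_l})_{k=0}^{n-1}$ has smallest eigenvalue at least $n-1-2\pi/\zeta$.
\end{itemize}

\subsection{Coverage}

\begin{proof}[Proof of Proposition \ref{prop:fragile}]
By sufficiency we may work with the $\bar Y_i$. For one unit, the chi-square divergence between the perturbed and the unperturbed law is $E[\exp(r^2u_1u_2)]-1\le\cosh(r^2)-1\le r^4$. This gives the first claim. Conditionally on $u_i=u$, the law of the data is within $\sqrt Nr^2+r$ of $P_{b^0}$. Hence
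\begin{align*}
P(b_i\in\CS_i\mid u_i=u)\le P_{b^0}(|\CS_i|>\ell s)+P_{b^0}(b_i^0+rsu\in\CS_i,\ |\CS_i|\le\ell s)+\sqrt Nr^2+r.
\end{align*}
By Fubini's theorem, the average of the second term over $u$ is at most $\ell/(2r)$.
\end{proof}

\begin{lem}\label{lem:variance}
Under Assumption \ref{asm:data}, $\widehat F(t_k)$ has mean $F_N(t_k)$ and variance at most $V_k/N$. There is a random variable $Z\ge0$ with $E[Z^2]\le1$ such that
\begin{align}
|\widehat F(q)-F_N(q)|\le Z\|q\|_*/\sqrt N\qquad\text{for all $q$ of degree at most $J$.} \label{eq:uniform}
\end{align}
\end{lem}

\begin{proof}
Fix $i$ and put $e_j=Y_{ij}-b_i$. For constants $c_S$ indexed by $S\subseteq\{1,\dots,J\}$, the variable $X=\sum_Sc_S\prod_{j\in S}e_j$ satisfies
\begin{align}
E[X]=c_\emptyset,\qquad E[X^2]\le\sum_Sc_S^2\sigma^{2\#S}. \label{eq:chaos}
\end{align}
To see this, write $X=X_0+e_JX_1$, where $X_0$ and $X_1$ have the same form in $e_1,\dots,e_{J-1}$. Assumption \ref{asm:data}(b) gives $E[X]=E[X_0]$ and $E[X^2]\le E[X_0^2]+\sigma^2E[X_1^2]$, and \eqref{eq:chaos} follows by induction.

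Substitute $Y_{ij}=b_i+e_j$ and expand. The contribution of unit $i$ to $N\widehat F(q)$ is
\begin{align*}
\sum_{m=0}^J\frac{q^{(m)}(b_i)}{m!}\binom Jm^{-1}\sum_{\#S=m}\prod_{j\in S}e_j .
\end{align*}
By \eqref{eq:chaos}, it has mean $q(b_i)$ and variance at most $\sum_{m\ge1}q^{(m)}(b_i)^2\sigma^{2m}(J-m)!/(m!J!)$. The polynomial $u\mapsto t_k(b_i+(D-B)u)$ is bounded by one on $[-1,1]$. Thus (F1) gives $|t_k^{(m)}(b_i)|\le(k/(D-B))^m$, and the first claim follows from independence across units.

Define $Z^2=N\sum_{k=1}^J\lambda_k(\widehat F(t_k)-F_N(t_k))^2/V_k$. Then $E[Z^2]\le\sum_k\lambda_k\le1$. Since $\widehat F(t_0)=F_N(t_0)$, \eqref{eq:uniform} is the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coverage}]
The event $Z\le\alpha_2^{-1/2}$ has probability at least $1-\alpha_2$. On this event, \eqref{eq:uniform} and the constraint in \eqref{eq:program} give $F_N(\hat h)\le\alpha_3$. Since $\hat h\ge0$ on $[-B,B]$, fewer than $\alpha_3N$ units have $\hat h(b_i)>1$. This proves (i). On the same event, every value shared by at least $\alpha_3N$ units lies in $\widehat S$. Parts (ii) and (iii) follow from Assumption \ref{asm:interval} and the union bound.
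\end{proof}

\subsection{The upper bound for finitely many groups}

We have $J!/(J-m)!\ge(J!)^{m/J}\ge(J/e)^m$, and also $J!/(J-m)!\ge(J-K)^m$ for $m\le K$. Since $\sigma^2/(J(D-B)^2)=K_0^{-2}$, it follows that
\begin{align}
V_K\le\exp\left(\frac{eK^2}{K_0^2}\right),\qquad\text{and}\qquad
V_K\le\exp\left(\frac{K^2/K_0^2}{1-K/J}\right)\ \text{ if } K<J. \label{eq:V}
\end{align}
Because $V_k/\lambda_k$ increases with $k$, Parseval's identity gives, for $q$ of degree at most $K\le J$,
\begin{align}
\|q\|_*^2\le V_K\frac{(K_0+K)^2}{K_0}\cdot\frac2\pi\int_0^\pi\left(1-q(D\cos x)\right)^2dx. \label{eq:parseval}
\end{align}
Put $\bar Z\coloneqq Z+\alpha_2^{-1/2}\ge1$. The next lemma reduces both upper bounds to the construction of one polynomial.

\begin{lem}\label{lem:oracle}
Let $q$ have degree at most $J$, be nonnegative on $[-B,B]$, and satisfy $F_N(q)+\|q\|_*/\sqrt N\le1$. Then
\begin{align*}
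\Len(\PS)\le\frac sN+\frac2N\sum_{i=1}^N\left|I_i\cap\{q<2\bar Z/\alpha_3\}\right|.
\end{align*}
\end{lem}

\begin{proof}
Let $h=\alpha_3q/\bar Z$. By \eqref{eq:uniform}, the left-hand side of the constraint in \eqref{eq:program} is at most $F_N(h)+\bar Z\|h\|_*/\sqrt N\le\alpha_3$. Hence $h$ is feasible. Now use $1\{\hat h\le1\}\le(2-\hat h)_+$ and $(2-h)_+\le2\cdot1\{h<2\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $L=1+\max\{1,\lfloor K_0/(2G)\rfloor\}$ and $K=2G(L-1)$. Then $K\le J$, $K\le2GK_0$, and $L\asymp K_0\asymp D/s$. For $b\in[-D,D]$, put $u=(b-\theta_a)/(2D)$ and $y=2\arcsin u$, and define
\begin{align*}
\psi_a(b)\coloneqq1-\left(\frac{\sin(Ly/2)}{Lu}\right)^2=\frac1{L^2}\sum_{j,l=1}^L\left(1-\cos((j-l)y)\right).
\end{align*}
Since $\cos y=1-2u^2$, this is a polynomial in $b$ of degree $2(L-1)$. It satisfies
\begin{align}
\pi^{-2}\min\{1,L^2u^2\}\le\psi_a\le\min\{1,L^2u^2\},\qquad 0\le1-\psi_a\le\min\{1,(Lu)^{-2}\}. \label{eq:fejer}
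\end{align}
The bounds on $1-\psi_a$ are immediate. For the others, note that $L^{-2}\sum_{j,l}(j-l)^2=(L^2-1)/6$ and $2|u|\le|y|\le\pi|u|$. The upper bound follows from $1-\cos v\le v^2/2$. If $L|y|\le\pi$, the lower bound follows from $1-\cos v\ge2v^2/\pi^2$ on $[-\pi,\pi]$. Otherwise $L|u|\ge L\sin(\pi/(2L))\ge\sqrt2$, and so $\psi_a\ge1/2$.

For $A\subseteq\mathbb G$, let $Q_A=\prod_{a\in A}\psi_a$. It has degree at most $K$, and \eqref{eq:fejer} gives $Q_A\asymp P_A^2$ on $[-D,D]$. The function $P_A$ is $G$-Lipschitz with respect to $d$. Therefore
\begin{align*}
F_N(Q_A)\le C(m_A^2+\tau^2).
\end{align*}
Next, $x_a=\arccos(\theta_a/D)$ is bounded away from $0$ and $\pi$, because $|\theta_a|/D\le B/(B+\sigma)$. Hence $|\cos x-\cos x_a|\ge|x-x_a|/C$ on $[0,\pi]$, and \eqref{eq:fejer} gives $\int_0^\pi(1-\psi_a(D\cos x))^2dx\le C/L$. Since $0\le1-Q_A\le\sum_{a\in A}(1-\psi_a)$, \eqref{eq:V} and \eqref{eq:parseval} yield $\|Q_A\|_*\le C$.

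Let $\eta=N^{-1/4}+\tau$. For a large enough constant $C_1$, the polynomial
\begin{align*}
q=\frac1{C_1}\sum_{\emptyset\ne A\subseteq\mathbb G}\frac{Q_A}{(m_A+\eta)^2}
\end{align*}
satisfies the conditions of Lemma \ref{lem:oracle}. Let $\theta_g$ be the center nearest to $b$. Then $d(\theta_g,\theta_a)\le2d(b,\theta_a)$ for every $a$. For $g\notin A$, this gives $P_{A\cup\{g\}}(b)\ge2^{-G}d(b,\theta_g)P_A(\theta_g)$. Taking the minimizing $A$ in \eqref{eq:rho}, we obtain
\begin{align*}
q(b)\ge C^{-1}d(b,\theta_g)^2/\rho_g(\theta,\eta)^2 .
\end{align*}
Thus $q(b)<2\bar Z/\alpha_3$ implies $\min_gd(b,\theta_g)<r$, where $r=C\bar Z^{1/2}\max_g\rho_g(\theta,\eta)$. If $r\le1$, the set of such $b$ has measure at most $2Grs$. If $r>1$, we use $|I_i|\le2zs\le2zrs$. Since $E[\bar Z^{1/2}]\le C$ and $\rho_g\ge\eta\ge1/N$, Lemma \ref{lem:oracle} gives $E[\Len(\PS)]\le Cs\max_g\rho_g(\theta,\eta)$. Together with $\Len(\PS)\le2zs$, this proves the theorem.
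\end{proof}

\subsection{The lower bound for finitely many groups}

The plan is to show that every point within a small multiple of $s\rho$ of some $\theta_g$ is a heavy atom of a distribution that cannot be told apart from $F$. These distributions are obtained by duality.

\begin{lem}\label{lem:duality}
Let $\mathcal P$ be the real polynomials of degree at most $n$, with the supremum norm $\|\cdot\|$ on a nondegenerate compact interval $I$. Let $\xi\ge0$, and let $\ell$ be a linear functional on $\mathcal P$ with $\ell(q)\ge-\xi\|q\|$ whenever $q\ge0$ on $I$. Then there is a finite nonnegative measure $\mu$ on $I$ with $|\mu(q)-\ell(q)|\le\xi\|q\|$ for all $q\in\mathcal P$.
\end{lem}

\begin{proof}
The functionals given by nonnegative measures form a convex cone. It is closed because $I$ is compact and $\mathcal P$ contains the constants. Its sum with the dual ball of radius $\xi$ is thus closed and convex. If $\ell$ were outside this sum, separation would give $q\in\mathcal P$ with $\ell(q)<\mu(q)-\xi\|q\|$ for all $\mu$. This forces $q\ge0$ on $I$, and $\mu=0$ then contradicts the hypothesis.
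\end{proof}

Let $\eta=N^{-1/4}$ and $\rho=\rho(\theta,\eta)$, and let $g$ maximize $\rho_g(\theta,\eta)$. Rescale and shift so that $s=1$ and $\theta_g=0$. Let $\mathbb H=\{l:|\theta_l|\le1\}$, and put $p_A(y)=\prod_{a\in A}|y-\theta_a|$. Using the set $A\cup(\mathbb G\setminus\mathbb H)$ in \eqref{eq:rho} shows that
\begin{align}
\rho\,p_A(0)\le\max_{l\in\mathbb H}|\theta_l|\,p_A(\theta_l)+\eta\qquad\text{for all }A\subseteq\mathbb H\setminus\{g\}. \label{eq:star}
\end{align}
The key step is that, up to constants, no polynomial rises faster near $\theta_g$ than the products appearing in \eqref{eq:rho}.

\begin{lem}\label{lem:flat}
Let $\kappa_0=3^{-G}/4$. For a polynomial $f$ of degree at most $G$, put $\|f\|_\eta=\max_{l\in\mathbb H}|f(\theta_l)|+\eta\max_{[-1,1]}|f|$. With $C$ depending only on $G$,
\begin{align*}
|f(x)-f(0)|\le C\,\frac{|x|}\rho\,\|f\|_\eta\qquad\text{for }|x|\le\kappa_0\rho .
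\end{align*}
\end{lem}

\begin{proof}
It suffices to show that $|f(x)|\le C\|f\|_\eta$ for $|x|\le\kappa_0\rho$. Indeed, rescaling and the equivalence of norms on polynomials of degree at most $G$ then give $|f'|\le C\|f\|_\eta/\rho$ on this interval. Fix such an $x$. We may assume $x\ne0$ and $f(x)\ne0$.

\emph{Step 1: moving the roots to the centers.} Start with $A=\emptyset$, and take the complex roots $v$ of $f$ one at a time, with multiplicity. If $A=\mathbb H$, skip $v$. Otherwise, let $\theta_a$ be nearest to $v$ among $a\in\mathbb H\setminus A$, and distinguish two cases.
\begin{itemize}
\item If $|\theta_a-v|\ge|x-v|/2$, skip $v$. Then $1\le2|\theta_l-v|/|x-v|$ for all $l\in\mathbb H\setminus A$.
\item If $|\theta_a-v|<|x-v|/2$, add $a$ to $A$. Then $|x-\theta_a|\ge|x-v|/2$, and $|\theta_l-\theta_a|\le2|\theta_l-v|$ for all $l\in\mathbb H\setminus A$. Hence $|\theta_l-\theta_a|/|x-\theta_a|\le4|\theta_l-v|/|x-v|$ for these $l$.
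\end{itemize}
Multiplying over the roots, the final set $A$ satisfies
\begin{align*}
\frac{p_A(\theta_l)}{p_A(x)}\le4^G\frac{|f(\theta_l)|}{|f(x)|}\qquad\text{for all }l\in\mathbb H,
\end{align*}
the left-hand side being zero for $l\in A$.

Write $f=f_1f_2$, where $f_1$ is monic and has the roots that were not skipped. In the supremum norm on $[-1,1]$, compactness gives $\|f_1\|\|f_2\|\le C\|f\|$, and monicity gives $\|f_1\|\ge1/C$. Hence
\begin{align*}
\frac1{p_A(x)}\le\frac{2^G}{|f_1(x)|}=\frac{2^G|f_2(x)|}{|f(x)|}\le\frac{C\max_{[-1,1]}|f|}{|f(x)|}.
\end{align*}
The last two displays combine to give
\begin{align}
|f(x)|\le C\|f\|_\eta\,\frac{p_A(x)}{\max_{l\in\mathbb H}p_A(\theta_l)+\eta}. \label{eq:ratio}
\end{align}

\emph{Step 2: the ratio in \eqref{eq:ratio} is bounded.} Let $r=|x|$, $A_0=\{a\in A:|\theta_a|\le r\}$, and $A_1=A\setminus A_0$. For $|y|\le2r$ we have $p_{A_1}(y)\le3^Gp_{A_1}(0)$. If $A_0$ is empty, this proves the claim, since $\theta_g=0$.

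Suppose that $A_0$ has $n\ge1$ elements. Apply \eqref{eq:star} to $A_1$, which does not contain $g$. The terms with $|\theta_l|\le2r$ are at most $2r3^Gp_{A_1}(0)\le\rho\,p_{A_1}(0)/2$. Therefore
\begin{align*}
\tfrac12\rho\,p_{A_1}(0)\le\max_{l\in\mathbb H:\,|\theta_l|>2r}|\theta_l|\,p_{A_1}(\theta_l)+\eta,
\end{align*}
where an empty maximum is zero. For $|\theta_l|>2r$ we have $p_{A_0}(\theta_l)\ge(|\theta_l|/2)^n\ge r^{n-1}|\theta_l|/2$. Using $r\le\rho\le1$, we conclude that
\begin{align*}
p_A(x)\le(2r)^n3^Gp_{A_1}(0)\le6^Gr^{n-1}\rho\,p_{A_1}(0)\le4\cdot6^G\Big(\max_{l\in\mathbb H}p_A(\theta_l)+\eta\Big).
\end{align*}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Keep the normalization above. Let $\nu=\sum_{l\in\mathbb H}w_l\delta_{\theta_l}$ and $w=(\alpha+\underline w)/2$, and let $\|\cdot\|$ be the supremum norm on $[-2,2]$. Fix $x$ with $|x|\le\kappa\rho$, where $\kappa\le\kappa_0$ will be chosen small. The constants $C$ depend only on $G$, $\underline w$, and $\alpha$.

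\emph{Step 1: a distribution with a heavy atom at $x$.} Let $q$ have degree at most $2G$ and be nonnegative on $[-2,2]$, and take $f_1,f_2$ from (F2). On $[-1,1]$ we have $|f_j|\le\sqrt q$. Hence $\|f_j\|_\eta\le\sqrt{\nu(q)/\underline w}+\eta\sqrt{\|q\|}$. By Lemma \ref{lem:flat} and the triangle inequality in $\mathbb R^2$,
\begin{align*}
\sqrt{q(x)}\le\sqrt{f_1(x)^2+4f_2(x)^2}\le\sqrt{q(0)}+C\kappa\left(\sqrt{\nu(q)}+\eta\sqrt{\|q\|}\right).
\end{align*}
Also $q(0)\le\nu(q)/\underline w$. Put $\vartheta=(1+\sqrt{w/\underline w})/2<1$. For small $\kappa$, we get $\sqrt{wq(x)}\le\vartheta\sqrt{\nu(q)}+C\kappa\eta\sqrt{\|q\|}$. The inequality $(\vartheta u+v)^2\le u^2+v^2/(1-\vartheta^2)$ now gives
\begin{align*}
wq(x)\le\nu(q)+\xi\|q\|,\qquad\text{where }\xi=C\kappa^2/\sqrt N\le1/2.
\end{align*}
Apply Lemma \ref{lem:duality} to $\nu-w\delta_x$. There is a nonnegative measure $\mu$ on $[-2,2]$ such that $\Lambda=\mu+w\delta_x-\nu$ satisfies
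\begin{align}
|\Lambda(q)|\le\xi\|q\|\qquad\text{for all $q$ of degree at most $2G$.} \label{eq:moments}
\end{align}
Then $F_x=(F+\Lambda)/(1+\Lambda(1))$ is a probability distribution on the parameter space, and $F_x(\{x\})\ge w/(1+\xi)$.

\emph{Step 2: the data cannot distinguish $F_x$ from $F$.} Let $W(t)=\prod_{l\in\mathbb H}(t-\theta_l)^2$ and $\phi_y(t)=\phi(y-t)$. Let $H_y$ be the Hermite interpolant that matches $\phi_y$ and $\phi_y'$ at $\theta_l$ for $l\in\mathbb H$. The derivatives of $\phi_y$ of orders $0$ to $2G$ are bounded on $[-2,2]$ by $\Psi(y)=C(1+|y|)^{2G}e^{2|y|}\phi(y)$. Divided differences are bounded by derivatives, however close the nodes are. Newton's formula and its remainder therefore give
\begin{align*}
\|H_y\|\le C\Psi(y),\qquad|\phi_y-H_y|\le\Psi(y)W\ \text{ on }[-2,2].
\end{align*}
Since $\nu(W)=0$, \eqref{eq:moments} gives $(\mu+w\delta_x)(W)=\Lambda(W)\le C\xi$. It follows that
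\begin{align*}
|\Lambda(\phi_y)|\le|\Lambda(H_y)|+\Psi(y)\Lambda(W)\le C\xi\Psi(y).
\end{align*}
Because $F*\phi\ge\underline w\phi$, $|\Lambda(1)|\le\xi$, and $\int\Psi^2/\phi\le C$, the chi-square divergence of $F_x*\phi$ from $F*\phi$ is at most $C\xi^2$. By sufficiency, the laws of the data under $F_x$ and $F$ are within $C\sqrt N\xi\le C\kappa^2$ in total variation.

\emph{Step 3: conclusion.} Honesty implies $P_{F_x}(b_\iota\notin\CS_\iota)\le\alpha$, and hence $P_{F_x}(x\in\CS_\iota)\ge w/(1+\xi)-\alpha$. For $\kappa$ small enough,
\begin{align*}
P_F(x\in\CS_\iota)\ge w-\alpha-C\kappa^2\ge(w-\alpha)/2.
\end{align*}
Integrating over $|x|\le\kappa\rho$ gives $E_F|\CS_\iota|\ge\kappa(w-\alpha)\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cases}]
Let $\eta=N^{-1/4}$. For (i), we always have $\rho_g\ge\eta$, and $A=\mathbb G\setminus\{g\}$ gives the upper bound. For (ii), \eqref{eq:rho} reads $\rho_g=\min\{\Delta+\eta,\eta/\Delta\}$.

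For (iii), put $r=\eta^{1/G}$ and $A=\{a:d(\theta_g,\theta_a)>r\}$. Then $P_A(\theta_g)\ge r^{G-1}$. For $l\notin A$ and $a\in A$, we have $d(\theta_l,\theta_g)\le r$ and $d(\theta_l,\theta_a)\le2d(\theta_g,\theta_a)$. Hence $\rho_g\le2^{G-1}r+r$. With gap $sr/G$, all distances between centers lie in $[r/G,r]$. The ratio in \eqref{eq:rho} is then at least $r/G^G$ if $A\cup\{g\}\ne\mathbb G$, and at least $\eta/r^{G-1}=r$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:periods}]
A nonzero polynomial $q$ of degree at most $2G-1$ that is nonnegative on $[0,1]$ cannot vanish at $G$ interior points. By compactness, $\max_{[0,1]}|q'|\le CF(q)$ for all such $q$, where $C$ depends on $F$. Let $\theta_1$ have mass $w_1>\alpha$, and take $w\in(\alpha,w_1)$. Then
\begin{align*}
wq(x)\le(w/w_1+C|x-\theta_1|)F(q)\le F(q)
\end{align*}
for all $x$ in a fixed neighborhood of $\theta_1$. Lemma \ref{lem:duality} with $\xi=0$ gives a distribution $F_x$ on $[0,1]$ that has mass at least $w$ at $x$ and the same first $J$ moments as $F$. The data have the same law under $F_x$ and $F$. Hence $P_F(x\in\CS_\iota)\ge w-\alpha$, and it remains to integrate over $x$.
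\end{proof}

\subsection{Many groups}

\begin{proof}[Proof of Theorem \ref{thm:many}(i)]
Since $\Len(\PS)\le2zs$, we may assume $c>2\pi$. Fix $\kappa\in(0,1)$. Constants may depend on $\kappa$, and $N$ is taken large. Put
\begin{align*}
\zeta=\Delta s/D,\qquad n=\lceil2\pi(1+\kappa)/\zeta\rceil,\qquad L=\lfloor\kappa/\zeta\rfloor,\qquad K=n-1+2L.
\end{align*}
We have $D/s=(1+o(1))K_0$, so $K_0\le K\le2\pi(1+2\kappa)K_0/\Delta$. In particular, $K/J=O(J^{-1/4}\sqrt{\log N})\to0$. By \eqref{eq:V},
\begin{align}
V_K\le N^{(1+2\kappa)^24\pi^2/c^2+o(1)}. \label{eq:VK}
\end{align}

Let $\theta_g$ be the distinct values of the $b_i$, and let $x_g=\arccos(\theta_g/D)$. Since $B/D\to0$, we have $\arccos(b/D)\in[\pi/3,2\pi/3]$ for $|b|\le B$. The nodes $\pm x_g$ are therefore pairwise at least $\zeta$ apart on the circle. Let $\mathbf v(x)=(K+1)^{-1/2}(e^{\ii kx})_{k=0}^K$, and let $\Pi$ be the orthogonal projection onto the span of the vectors $\mathbf v(\pm x_g)$. This span is closed under conjugation. Hence $\|\mathbf v(x)-\Pi\mathbf v(x)\|^2$ is an even trigonometric polynomial, and it equals $q(D\cos x)$ for a polynomial $q$ of degree at most $K$.

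We have $0\le q\le1$ on $[-D,D]$ and $F_N(q)=0$. The average of $1-q(D\cos x)$ over $x$ is $\operatorname{tr}\Pi/(K+1)\le2G/(K+1)$. By \eqref{eq:parseval},
\begin{align}
\|q\|_*^2\le CV_KG/\Delta. \label{eq:qnorm}
\end{align}

We next bound $q$ from below at $b=D\cos x\in[-B,B]$, with $x\in[0,\pi]$. If $f(y)=\sum_{k=0}^Ka_ke^{\ii ky}$ vanishes at all nodes, the Cauchy--Schwarz inequality gives
\begin{align}
|f(x)|^2\le(K+1)\,q(b)\sum_k|a_k|^2. \label{eq:music}
\end{align}
Call a node \emph{near} if its distance from $x$ is less than $\zeta$. There are at most two near nodes, and both are of the form $+x_g$. Apply (F3) to $x$ and the other nodes. Minimum-norm interpolation gives a trigonometric polynomial with frequencies $0,\dots,n-1$ that equals one at $x$, vanishes at those nodes, and has squared coefficient norm at most $(n-1-2\pi/\zeta)^{-1}\le C\zeta$.

Multiply this polynomial by $(e^{\ii Ly}-e^{\ii Lx_g})/2$ for each near node $x_g$. The product has frequencies in $\{0,\dots,K\}$ and vanishes at all nodes. The factors are bounded by one, so by Parseval's identity the coefficient norm does not increase. At $x$, each factor has modulus
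\begin{align*}
|\sin(L(x-x_g)/2)|\ge\frac{|x-x_g|}{C\zeta}\ge\frac{|b-\theta_g|}{C\Delta s}.
\end{align*}
If there are two near nodes, one of them is at least $\zeta/2$ away from $x$. Since $(K+1)\zeta\le C$, \eqref{eq:music} yields
\begin{align*}
q(b)\ge C^{-1}\min\left\{1,\ \min_g\frac{|b-\theta_g|^2}{(\Delta s)^2}\right\}.
\end{align*}

Apply Lemma \ref{lem:oracle} to $\sqrt Nq/\|q\|_*$, and put $r=(C\bar Z\|q\|_*/(\alpha_3\sqrt N))^{1/2}$. If $r\le1$, the sublevel set in the lemma lies within $r\Delta s$ of the centers. Each $I_i$ meets at most $2z/\Delta+3$ of these neighborhoods, so the intersection has measure at most $Crs$. If $r>1$, the same bound follows from $|I_i|\le2zs$. By \eqref{eq:qnorm},
\begin{align*}
E[\Len(\PS)]\le\frac sN+Cs\left(\frac{V_KG}{\alpha_3^2\Delta N}\right)^{1/4}.
\end{align*}
The claim follows from \eqref{eq:VK}, because $G/\Delta=N^{o(1)}$ and $\kappa$ is arbitrary.
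\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}(ii)]
The upper bounds on $\mathcal L_\alpha(F)$ follow from part (i) and Theorem \ref{thm:coverage}, and from the intervals $\bar Y_i\pm z_{1-\alpha/2}s$. For the lower bounds, normalize so that $s=1$ and $\theta_g=g\Delta$. Let $M=G\Delta$, so that $M/\sqrt{\log N}\to\infty$. Call a quantity \emph{negligible} if it is $o(N^{-m})$ for every $m$, uniformly in the shift $u$ below.

\emph{Step 1: shifted lattices.} Choose $\varsigma\to\infty$ and $a=o(M)$ with $a/(\varsigma\sqrt{\log N})\to\infty$. Let $\omega$ be the convolution of the indicator of $[a,M-a]$ with the $N(0,\varsigma^2)$ density, so that $0\le\omega\le1$. For $|u|\le\Delta/2$, define
\begin{align*}
\Lambda_u=\frac1G\sum_{k\in\mathbb Z}\omega(k\Delta+u)\,\delta_{k\Delta+u},\qquad
\widetilde F_u=\frac1G\sum_{g=1}^G(1-\omega(g\Delta))\,\delta_{g\Delta}+\frac{\Lambda_u+\Lambda_{-u}}2 .
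\end{align*}
By the Gaussian tail bound, the mass of $\Lambda_u$ outside $[\Delta,M]$ is negligible. The Fourier transform of $\omega$ at $t$ is at most $Me^{-\varsigma^2t^2/2}$ in modulus. By Poisson summation, the total mass of $\Lambda_u$ is therefore $1-2a/M$ up to a negligible term. The first sum in $\widetilde F_u$ has mass $1-\Lambda_0([\Delta,M])$, which equals $2a/M=o(1)$ up to a negligible term.

Let $F_u$ be $\widetilde F_u$ restricted to $[\Delta,M]$ and normalized. Then $F_u$ is supported in the parameter space, $F_0=F$, and $F_u-\widetilde F_u$ is negligible in total variation.

\emph{Step 2: the distance between the laws of the data.} Put $\tilde\omega=\omega*\phi$ and $\varrho=\varsigma^2/(1+\varsigma^2)\to1$. As a function of $x$, $\omega(x)\phi(y-x)$ is a mixture of normal densities with variance $\varrho$, and its total mass is $\tilde\omega(y)$. Its Fourier transform $\Gamma_y$ thus satisfies $\Gamma_y(0)=\tilde\omega(y)$ and $|\Gamma_y(t)|\le\tilde\omega(y)e^{-\varrho t^2/2}$. By Poisson summation,
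\begin{align*}
\Lambda_u*\phi(y)=\frac1M\sum_{m\in\mathbb Z}e^{2\pi\ii mu/\Delta}\,\Gamma_y(2\pi m/\Delta).
\end{align*}
It follows that $\widetilde F_0*\phi\ge\Lambda_0*\phi\ge\tilde\omega/(2M)$ for large $N$. It also follows that
\begin{align*}
|(\widetilde F_u-\widetilde F_0)*\phi|\le\frac{\tilde\omega}M\sum_{m\ne0}\left(1-\cos\frac{2\pi mu}\Delta\right)e^{-2\pi^2\varrho m^2/\Delta^2}\le\frac{\tilde\omega}M\,\xi_u,
\qquad\xi_u=C\frac{u^2}{\Delta^2}N^{-2\pi^2\varrho/c^2}.
\end{align*}
Since $\int\tilde\omega\le M$, the squared Hellinger distance between $\widetilde F_u*\phi$ and $\widetilde F_0*\phi$ is at most $2\xi_u^2$. By Step 1, the laws of the data under $F_u$ and $F$ are within $C\sqrt N\xi_u+o(1)$ in total variation.

\emph{Step 3: coverage forces length.} Choose $r\in(0,\Delta/2]$ with $\sqrt N\xi_r\to0$. Draw $u$ uniformly from $[-r,r]$, and then draw the $b_i$ independently from $F_u$. An honest procedure has $P(b_\iota\in\CS_\iota)\ge1-\alpha$.

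Replace the data of all units other than $\iota$ by independent data generated under $F$. By Step 2, the coverage probability changes by $o(1)$. Let $X$ collect $\iota$, these data, and the residuals $Y_{\iota j}-\bar Y_\iota$. Then $X$ is independent of $(b_\iota,\bar Y_\iota)$ and has the same law as under $F$. Write $\CS_\iota=\CS(\bar Y_\iota,X)$.

By Step 1, the law of $b_\iota$ is within $o(1)$ in total variation of $(2r)^{-1}\int_{-r}^r\Lambda_u\,du$. This measure has Lebesgue density at most $\Delta/(2rM)$. By a Riemann sum, $F*\phi=(1+o(1))/M$ uniformly on $[a,M-a]$. Together with Step 2, this shows that $\bar Y_\iota\in[a,M-a]$ with probability tending to one. Finally, $\int_S\phi(y-b)\,db\le2\Phi(|S|/2)-1$ for every measurable $S$. Combining these facts,
\begin{align*}
1-\alpha-o(1)
&\le\frac\Delta{2rM}\int_a^{M-a}E\left[2\Phi\left(\tfrac12|\CS(y,X)|\right)-1\right]dy\\
&\le(1+o(1))\frac\Delta{2r}\,E_F\left[2\Phi\left(\tfrac12|\CS_\iota|\right)-1\right]\\
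&\le(1+o(1))\frac\Delta{2r}\left(2\Phi\left(\tfrac12E_F|\CS_\iota|\right)-1\right),
\end{align*}
where the last step is Jensen's inequality. The $o(1)$ terms do not depend on the procedure.

If $c<2\pi$, then $2\pi^2/c^2>1/2$, and $r=\Delta/2$ is allowed. This gives $E_F|\CS_\iota|\ge2z_{1-\alpha/2}-o(1)$. If $c\ge2\pi$, take $r=\Delta N^{-\gamma(c)-\kappa}$ for any $\kappa>0$, so that $\sqrt N\xi_r=N^{-2\kappa+o(1)}$. Since $2\Phi(v/2)-1\le v$ for $v\ge0$, we obtain $E_F|\CS_\iota|\ge(1-\alpha)N^{-\gamma(c)-\kappa}$ for large $N$. As $\kappa$ is arbitrary, the proof is complete.
\end{proof}

\section*{References}

\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Akg\"un, O. and R. Okui (2025). Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.

Armstrong, T. B., M. Koles\'ar, and M. Plagborg-M{\o}ller (2022). Robust empirical Bayes confidence intervals. \emph{Econometrica} 90, 2567--2602.

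Bonhomme, S., T. Lamadon, and E. Manresa (2022). Discretizing unobserved heterogeneity. \emph{Econometrica} 90, 625--643.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics} 23, 221--233.

Dzemski, A. and R. Okui (2024). Confidence set for group membership. \emph{Quantitative Economics} 15, 245--277.

Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17, 34--43.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.

Ignatiadis, N. and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{Journal of the American Statistical Association} 117, 1149--1166.

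Kim, T. and B. Sen (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Krein, M. G. and A. A. Nudelman (1977). \emph{The Markov Moment Problem and Extremal Problems}. American Mathematical Society.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Annals of Statistics} 17, 1001--1008.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. \emph{Annals of Statistics} 17, 722--740.

Moitra, A. (2015). Super-resolution, extremal functions and the condition number of Vandermonde matrices. \emph{Proceedings of the 47th ACM Symposium on Theory of Computing}, 821--830.

Moitra, A. and G. Valiant (2010). Settling the polynomial learnability of mixtures of Gaussians. arXiv:1004.4223.

Montgomery, H. L. and R. C. Vaughan (1974). Hilbert's inequality. \emph{Journal of the London Mathematical Society} (2) 8, 73--82.

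Nguyen, H., D. Le, A. Rinaldo, and N. Ho (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

Nishi, M. and R. Okui (2026). Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.

Pauwels, E., M. Putinar, and J.-B. Lasserre (2021). Data analysis from empirical moments and the Christoffel function. \emph{Foundations of Computational Mathematics} 21, 243--273.

Pratt, J. W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association} 56, 549--567.

Qiao, M., G. Guruganesh, A. S. Rawat, A. Dubey, and M. Zaheer (2022). A Fourier approach to mixture learning. arXiv:2210.02415.

Rivlin, T. J. (1990). \emph{Chebyshev Polynomials}, 2nd ed. Wiley.

Schmidt, R. O. (1986). Multiple emitter location and signal parameter estimation. \emph{IEEE Transactions on Antennas and Propagation} 34, 276--280.

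Su, L., Z. Shi, and P. C. B. Phillips (2016). Identifying latent structures in panel data. \emph{Econometrica} 84, 2215--2264.

Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics} 47, 2704--2733.

Vinayak, R. K., W. Kong, G. Valiant, and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. \emph{Proceedings of the 36th International Conference on Machine Learning}.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.

Zhang, Y. and S. Volgushev (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

\endgroup

\end{document}
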